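# The Price of Temporal Dependence for Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The wild bootstrap test of Chwialkowski, Sejdinovic and Gretton compares the marginals of two time series without thinning them. We determine how much of the power lost to thinning can be recovered by any test whose level holds for all processes with a given mixing rate. The rate enters through one number, a horizon $T$. Every such test must overlook total variation differences of order $T/n$. Conversely, for any class of alternatives, a $1/T$-differentially private test for i.i.d. data can be turned into such a test, at a constant factor in sample size. The resulting separation radii are $n^{-1/2}+T/n$ in MMD and $n^{-2s/(4s+d)}+(T/n)^{2s/(2s+d)}$ on Sobolev balls with $s\ge d/2$, both sharp up to constants. In total variation on a finite alphabet we find the radius up to a logarithmic factor, and protection against dependence is free exactly when $T=O(\sqrt n)$. Beyond that point, the worst-case size of the wild bootstrap tends to one for every admissible block length.

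## 1 Introduction

Kernel two-sample tests are often run on dependent data, such as the output of a Markov chain. Chwialkowski, Sejdinovic and Gretton [6] showed that the dependent wild bootstrap [17, 20] calibrates the Maximum Mean Discrepancy (MMD) for such data. Their main example is a convergence diagnostic for MCMC, and their argument for it is that thinning the chain wastes samples. Their guarantees, like those of more recent kernel tests for time series [9, 11], are asymptotic for each fixed process. They do not say how much dependence is affordable at a given sample size.

Suppose we can only guarantee that dependence dies out after $T$ steps. Thinning then leaves $n/T$ observations. If the data really are that slow, for instance if each value is repeated $T$ times, nothing is lost. Lower bounds for Markov chains are usually of this kind [12]. The waste occurs when the data mix much faster than the guarantee. We therefore require the level to hold over the whole mixing class, and measure power on i.i.d. alternatives. A related trade-off has been studied for particular families of tests of a mean [16], and empirical Bernstein bounds for dependent data [18] adapt in the same spirit. We know of no optimal rates for nonparametric tests.

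Our main result places this problem between two problems about i.i.d. data. It is at least as hard as *tolerant* testing, in which distributions at total variation distance $O(T/n)$ must be accepted [3, 14]. It is at most as hard as *private* testing with privacy parameter $1/T$ [1, 15, 24]. Both reductions hold for every class of alternatives and every mixing rate. The second is the less expected. A private test withstands about $T$ altered observations, but a $T$-dependent sample need not be close to any i.i.d. sample, so the test itself is of no use. We extract from it a bounded witness function of small variance, and evaluate that function on held-out blocks.

Several ingredients are borrowed. Hiding mass in a rare event goes back to Bahadur and Savage [2]. Turning a distinguisher into a predictor by a hybrid argument is due to Yao [23]; our version also controls the predictor's variance. Testing with a learned witness appears in [10, 11], and our rejection rule is a betting test as in [21].

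Section 2 fixes the mixing class and the horizon. Section 3 states the two reductions. Section 4 derives separation radii for three problems, and Section 5 compares them with thinning. All proofs are in Appendix A.

## 2 Background

We write $Pf=\int f\,dP$ and $\operatorname{osc}f=\sup f-\inf f$, and TV for total variation distance.

**$\tau$-mixing.** Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be stationary, with $X_t,Y_t$ in a Polish space $\mathcal X$, and let $\mathcal F_0=\sigma(Z_t:t\le0)$. Following [6, 7], put
$$\tau(r)=\sup_{l\ge1}\frac1l\sup_{r\le i_1\le\dots\le i_l}E\sup_g\big|E[g(Z_{i_1},\dots,Z_{i_l})\mid\mathcal F_0]-Eg(Z_{i_1},\dots,Z_{i_l})\big|,$$
where $g$ ranges over functions that are 1-Lipschitz for the Hamming distance. We use two immediate consequences.

- **(τ1)** $E\,\mathrm{TV}(\mathcal L(Z_r\mid\mathcal F_0),\mathcal L(Z_0))\le\tau(r)$.
- **(τ2)** If $(Z_t^*)_{t\ge1}$ is a copy of $(Z_t)_{t\ge1}$ independent of $\mathcal F_0$, then $\tau(r)\le\sup_{t\ge r}\Pr(Z_t\ne Z_t^*)$.

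The coefficient in [6] uses the Euclidean distance. On a bounded domain it is at most a constant times ours, so our lower bounds also apply to their class. All our results remain true with the $\beta$-mixing coefficient in place of $\tau$.

**Valid tests and the horizon.** Fix a nonincreasing $\bar\tau:\mathbb N\to[0,1]$, which may depend on $n$. The null class $\mathcal N$ consists of the stationary processes with $X_0\overset d=Y_0$ and $\tau(r)\le\bar\tau(r)$ for all $r\ge1$. Its *horizon* is
$$T=\min\{r\ge1:\ n\bar\tau(r)\le r\}\le n.$$
For $\bar\tau(r)=1\{r<t\}$ with an integer $t\le n$, we have $T=t$. For $\bar\tau(r)=e^{-r/t}$ with $1\le t\le n/2$, we have $T\asymp t\log(n/t)$. For $\bar\tau(r)=r^{-a}$, we have $T\asymp n^{1/(1+a)}$.

Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. A test $\psi(Z_1,\dots,Z_n)\in[0,1]$ is *valid* if $\sup_{\mathcal N}E\psi\le\alpha$. Let $E_{P,Q}$ denote expectation when the pairs are i.i.d. with law $P\otimes Q$. A class $\mathcal A$ of pairs $(P,Q)$ is *detectable* if some valid test has $E_{P,Q}\psi\ge1-\gamma$ throughout $\mathcal A$. Constants $c,C>0$ may depend on $\alpha$, $\gamma$, the kernel, $s$ and $d$, but never on $n$, $\bar\tau$ or the alphabet size.

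**Wild bootstrapped MMD.** Let $k$ be a kernel with $k(x,x)\le1$, and let $\xi_t=k(\cdot,X_t)-k(\cdot,Y_t)$. The test of [6] compares $nV_n=\|\sum_t\xi_t\|^2/n$ with the conditional $1-\alpha$ quantile of $nB_n=\|\sum_tW_t\xi_t\|^2/n$. The multipliers are independent of the data, with $EW_t^2=1$ and $E(\sum_tW_t)^2=O(nl_n)$ for a block length $l_n=o(n)$. A second version replaces $W_t$ by $W_t-\bar W$.

**Stable tests.** A test $\varphi$ on $m$ pairs is *$T$-stable* if changing one of its $2m$ observations changes $\varphi$ by at most $1/T$. The rejection probability of a $1/T$-differentially private test is $T$-stable, since $1-e^{-1/T}\le1/T$.

## 3 Limits of valid tests

The first theorem says that a valid test is a tolerant test.

**Theorem 1.** *For every test $\psi$ and all $P,Q$,*
$$\sup_{\mathcal N}E\psi\ \ge\ E_{P,Q}\psi-\frac{8n}{T}\,\mathrm{TV}(P,Q).$$
*This remains true if $\mathcal N$ is restricted to processes whose two series are independent.*

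In the other direction, assume $T\le n/8$ and consider the following procedure.

- From the first $\lfloor n/2\rfloor$ pairs, compute a witness $f:\mathcal X\to\mathbb R$ with $\operatorname{osc}f\le1/(4T)$.
- Cut the remaining times into as many consecutive stretches of length $2T$ as possible. Let $S_j$ be the sum of $f(Y_t)-f(X_t)$ over the second half of stretch $j$.
- Reject if $\sum_jS_j\ge\sum_jS_j^2+c_\alpha$, where $c_\alpha=\log(2/\alpha)+1/(2\alpha)$.

The term $\sum_jS_j^2$ is the wild bootstrap variance of $\sum_jS_j$ when each block receives an independent sign. The constant $c_\alpha$ also pays for blocks too rare to have been seen, which no bootstrap can estimate.

**Theorem 2.** *The procedure is valid, however $f$ is computed. Under $E_{P,Q}$, condition on $f$ and put $a=Qf-Pf$. If*
$$a\ge4(\operatorname{Var}_Pf+\operatorname{Var}_Qf)\quad\text{and}\quad na\ge32c_\alpha,$$
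*then the Type II error is at most $128/(na)$.*

Our main theorem shows that every stable test supplies such a witness.

**Theorem 3.** *There is $c=c(\alpha,\gamma)>0$ with the following property. Let $\mathcal A$ be any class of alternatives. Suppose that some $T$-stable test $\varphi$ on $m\le cn$ pairs satisfies*
$$E_{P,Q}\varphi-E_{P,P}\varphi\ge1/3\qquad\text{for all }(P,Q)\in\mathcal A.$$
*Then $\mathcal A$ is detectable.*

In particular, every upper bound for private two-sample testing with parameter $1/T$ is, up to a constant factor, an upper bound for time series with horizon $T$.

## 4 Applications to Kernel Tests

### 4.1 Separation in MMD

Assume that $k(\cdot,x)\ne k(\cdot,x')$ for some two points $x,x'$.

**Proposition 1.** *The class $\{\mathrm{MMD}(P,Q)\ge\rho\}$ is detectable if $\rho\ge C(n^{-1/2}+T/n)$. It is not detectable if $\rho\le c(n^{-1/2}+T/n)$.*

The same radius is known for private testing [15] and for testing with $T$ corrupted observations [19]. One might expect the wild bootstrap to be safe whenever $T\ll l_n\ll n$. It is not.

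**Proposition 2.** *If $T/\sqrt n\to\infty$, then for every $l_n=o(n)$, both versions of the wild bootstrap test have $\sup_{\mathcal N}\Pr(\mathrm{reject})\to1$.*

The worst null process changes with $n$, so this is compatible with the consistency results of [6].

### 4.2 Smooth densities

Let $\mathcal X$ be the $d$-dimensional torus and let $s\ge d/2$. Let $\mathcal A_s(\rho)$ consist of the pairs of densities $p,q\le2$ whose difference $\Delta=q-p$ satisfies $\|\Delta\|_2\ge\rho$ and $\sum_{\omega\in\mathbb Z^d}|\omega|^{2s}|\hat\Delta(\omega)|^2\le1$.

**Proposition 3.** *Put $\rho_*=n^{-2s/(4s+d)}+(T/n)^{2s/(2s+d)}$. Then $\mathcal A_s(C\rho_*)$ is detectable and $\mathcal A_s(c\rho_*)$ is not.*

The first term is the classical i.i.d. rate [13]. It survives exactly when $T=O(n^{2s/(4s+d)})$. The optimal test uses the MMD witness of a projection kernel.

### 4.3 Total variation

MCMC convergence is usually measured in total variation. Let $\mathcal X=\{1,\dots,D\}$, and define
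$$\rho(\Gamma)=\frac{\Gamma+\sqrt{\Gamma\,(D+\sqrt{Dn})}}{n},\qquad \ell=\log\Big(e+\frac T{\sqrt n}\Big).$$

**Theorem 4.** *Let $n,D\ge C$. The class $\{\mathrm{TV}(P,Q)\ge\epsilon\}$ is detectable if $\epsilon\ge C\rho(\sqrt n+T)$. It is not detectable if $\epsilon\le c\min\{1,\rho(\sqrt n+T/\ell^3)\}$.*

The i.i.d. radius is $\rho(\sqrt n)$ [5]. Whenever it tends to zero, it is retained if and only if $T=O(\sqrt n)$, whatever the size of the alphabet.

The upper bound matches the rate of private closeness testing [1, 24]. We prove it with the statistic of [8], also analysed in [4]. The lower bound uses moment matching, as in [3, 22]. The tolerant lower bound of [3] loses a factor $\log D$. Ours loses only a power of $\ell$, which is what makes the threshold $\sqrt n$ exact.

## 5 Comparison with thinning

The table gives orders of separation radii. The thinning column is the i.i.d. radius at sample size $n/T$, and the last row assumes $D\le n/T$.

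| Distance | Thinning by $T$ | Best valid test | No loss if and only if |
|---|---|---|---|
| MMD | $(T/n)^{1/2}$ | $n^{-1/2}+T/n$ | $T=O(\sqrt n)$ |
| $L^2$, Sobolev | $(T/n)^{2s/(4s+d)}$ | $n^{-2s/(4s+d)}+(T/n)^{2s/(2s+d)}$ | $T=O(n^{2s/(4s+d)})$ |
| TV, up to logarithms | $D^{1/4}(T/n)^{1/2}$ | $D^{1/4}n^{-3/4}(\sqrt n+T)^{1/2}+T/n$ | $T=O(\sqrt n)$ |

**Markov chains.** The obstruction already occurs for chains. For $1\le t\le n$, Theorem 1 holds with $t$ in place of $T$ for the null class in which each series is a function of a stationary reversible chain with spectral gap at least $1/t$. See the end of Appendix A.1.

**Dependent alternatives.** Suppose we expect that keeping every $t$-th pair gives a sample within $\eta$, in total variation, of an i.i.d. sample from $P\otimes Q$. After this thinning, the null class has horizon at most $\lceil T/t\rceil$. Our upper bounds then hold with $(n,T)$ replaced by $(\lfloor n/t\rfloor,\lceil T/t\rceil)$, and with power $1-\gamma-\eta$. The level is unaffected if the guess $t$ is wrong. It is thus enough to thin by the mixing time one expects, while guarding against a much longer one.

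## A Proofs

### A.1 Proof of Theorem 1

Let $\delta=\mathrm{TV}(P,Q)$. The claim is trivial if $\delta=0$ or $\delta\ge T/(8n)$, so assume neither holds.

Put $\nu=\log(1+\delta)/T$, and let $(N_u)_{u\in\mathbb Z}$ be i.i.d. Poisson with mean $\nu$. Call time $t$ *covered* if $N_u>0$ for some $t-T<u\le t$. This has probability $\delta/(1+\delta)$. Given the covered set, draw the $X_t$ independently, from $(Q-P)_+/\delta$ at covered times and from $P$ elsewhere. Build $(Y_t)$ independently in the same way, with $P$ and $Q$ exchanged. The pair process is stationary, and both marginals equal $(P\vee Q)/(1+\delta)$.

To bound $\tau$, resample the Poisson variables with index $u\le0$ in both series. This gives a copy of the future that is independent of $\mathcal F_0$ and agrees with the original at all $t\ge T$. The two futures agree everywhere unless one of $4(T-1)$ Poisson variables is positive. By (τ2), $\tau(r)=0$ for $r\ge T$. For $1\le r<T$, the minimality of $T$ gives
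$$\tau(r)\le4\nu T\le4\delta<\frac T{2n}\le\frac{T-1}n<\bar\tau(T-1)\le\bar\tau(r).$$
So the process lies in $\mathcal N$. The same coupling bounds its $\beta$-mixing coefficient.

Some time in $\{1,\dots,n\}$ is covered in one of the series with probability at most $2\nu(n+T-1)\le4n\delta/T$. Given that none is, the sample has law $(P\otimes Q)^{\otimes n}$. ∎

For the Markov version, redraw the indicator of being covered from its stationary law with probability $1/t$ at each step. An observation together with its indicator is then a reversible chain with gap $1/t$. Some time is covered with probability at most $2\delta(1+n/t)\le4n\delta/t$.

### A.2 Proof of Theorem 2

The number $N$ of stretches satisfies $n/(8T)\le N\le n/(2T)$, and $|S_j|\le1/4$.

*Level.* Let $\mathcal G_j$ be generated by the process up to the end of stretch $j$, with $\mathcal G_0$ ending at time $\lfloor n/2\rfloor$. Put $\mu_j=E[S_j\mid\mathcal G_{j-1}]$. The function $(x,y)\mapsto f(y)-f(x)$ is $\mathcal G_0$-measurable and has oscillation at most $1/(2T)$. Under the null, it integrates to zero against $\mathcal L(Z_0)$. Each of the $T$ summands of $S_j$ lies more than $T$ steps after the end of $\mathcal G_{j-1}$. By (τ1),
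$$E|\mu_j|\le\bar\tau(T)/2\le T/(2n).$$
Hence $E\sum_j|\mu_j|\le1/4$, and $\Pr(\sum_j\mu_j\ge1/(2\alpha))\le\alpha/2$.

Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $E[e^{S_j-S_j^2}\mid\mathcal G_{j-1}]\le e^{\mu_j}$. So $\exp\sum_j(S_j-S_j^2-\mu_j)$ has mean at most one, and it reaches $2/\alpha$ with probability at most $\alpha/2$. Rejection requires one of these two events.

*Power.* Given $f$, the $S_j$ are i.i.d. with mean $Ta\le1/4$, and
$$ES_j^2=T^2a^2+T(\operatorname{Var}_Pf+\operatorname{Var}_Qf)\le Ta/2.$$
Thus $S_j-S_j^2$ has mean at least $Ta/2$ and variance at most $(5/4)^2ES_j^2\le Ta$. Since $NTa\ge na/8\ge4c_\alpha$, Chebyshev's inequality bounds the Type II error by $16/(NTa)\le128/(na)$. ∎

### A.3 Proof of Theorem 3

The work lies in the following lemma. The idea is to differentiate $\varphi$ along a path from the null to the alternative. Averaging every argument over two observations damps the high-order interactions of $\varphi$, and this controls the variance.

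**Lemma 1.** *Let $\varphi$ be a $T$-stable test on $m$ pairs. There is a rule, not depending on $P$ or $Q$, that maps $4m$ pairs to a function $f$ with $\operatorname{osc}f\le1/T$. Under $E_{P,Q}$, the variable $A=m(Qf-Pf)$ satisfies*
$$EA=E_{P,Q}\varphi-E_{P,P}\varphi,\qquad EA^2\le16,\qquad E(\operatorname{Var}_Pf+\operatorname{Var}_Qf)\le2/m.$$

*Proof.* Number the arguments of $\varphi$ by $i=1,\dots,2m$, with $i>m$ for the second sample. Let $\hat P_i$ be the empirical measure of $X_{2i-1},X_{2i}$, and let $\hat Q_i$ be that of $Y_{2i-1},Y_{2i}$. For $\theta\in[0,1]$ put
$$\hat M_i=\hat P_i\quad(i\le m),\qquad\hat M_i=(1-\theta)\hat P_i+\theta\hat Q_i\quad(i>m).$$
These random measures are independent across $i$. Let $M_i=E\hat M_i$, and let
$$\Phi(\theta)=\int\varphi\,d\hat M_1\cdots d\hat M_{2m}\in[0,1].$$
For $i>m$, let $f_i^\theta(y)$ be the same integral with $\hat M_i$ replaced by $\delta_y$. The witness is
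$$f=\frac1m\sum_{i>m}\int_0^1f_i^\theta\,d\theta.$$
Stability gives $\operatorname{osc}f\le1/T$.

*A decomposition.* Fix $\theta\in(0,1)$, and let $\varphi=\sum_I\varphi_I$ be the Hoeffding decomposition under $\prod_iM_i$. Then $\sum_{I\ne\emptyset}\|\varphi_I\|^2\le1/4$. If $M_ig=0$, then
$$E(\hat M_ig)^2\le\tfrac12M_ig^2.\tag{1}$$
Indeed, for $i>m$ the left side equals $\frac12[(1-\theta)^2\operatorname{Var}_Pg+\theta^2\operatorname{Var}_Qg]$, and for $i\le m$ it equals $\frac12\operatorname{Var}_Pg$. For $i>m$ we also have
$$E((\hat Q_i-Q)g)^2\le\frac{M_ig^2}{2\theta},\qquad E((\hat P_i-P)g)^2\le\frac{M_ig^2}{2(1-\theta)}.\tag{2}$$

*Variance of the witness.* Up to an additive constant, $f_i^\theta$ is the sum over $I\ni i$ of $\varphi_I$ integrated against $\hat M_j$ for all $j\in I\setminus\{i\}$. Each term is centred in each of its arguments, so the terms are orthogonal. Applying (1) one argument at a time gives
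$$\sum_{i>m}E\operatorname{Var}_{M_i}f_i^\theta\le\sum_{I\ne\emptyset}|I|\,2^{1-|I|}\|\varphi_I\|^2\le\frac14.$$
Now $\operatorname{Var}_P\le\operatorname{Var}_{M_i}/(1-\theta)$. Convexity in $i$ and Minkowski's inequality in $\theta$ give
$$(E\operatorname{Var}_Pf)^{1/2}\le\int_0^1\frac{d\theta}{\sqrt{4m(1-\theta)}}=m^{-1/2}.$$
The same bound holds for $Q$.

*The advantage.* We have $\Phi'(\theta)=\sum_{i>m}(\hat Q_i-\hat P_i)f_i^\theta$. Therefore
$$A=\Phi(1)-\Phi(0)-\int_0^1U_\theta\,d\theta+\int_0^1U_\theta'\,d\theta,$$
where $U_\theta=\sum_{i>m}(\hat Q_i-Q)f_i^\theta$ and $U'_\theta=\sum_{i>m}(\hat P_i-P)f_i^\theta$. Both are centred, because $f_i^\theta$ does not involve $\hat P_i$ or $\hat Q_i$. This gives the formula for $EA$.

Write $U_\theta=\sum_I\sum_{i\in I,\,i>m}u_{i,I}$, where $u_{i,I}$ is the contribution of $\varphi_I$. Terms with different $I$ are orthogonal. By (1) and (2), $Eu_{i,I}^2\le\theta^{-1}2^{-|I|}\|\varphi_I\|^2$. Hence
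$$EU_\theta^2\le\frac1\theta\sum_I|I|^22^{-|I|}\|\varphi_I\|^2\le\frac1{3\theta}.$$
Likewise $E(U'_\theta)^2\le1/(3(1-\theta))$. Minkowski's inequality gives $\|A\|_2\le1+4/\sqrt3<4$. ∎

*Proof of Theorem 3.* Assume that $\mathcal A$ is nonempty. Replacing the second sample one observation at a time shows that $1/3\le m/T$. So $T\le n/8$ if $c\le1/24$.

Let $K=\lceil2304/\gamma\rceil$. For small $c$, the first half of the data contains $K$ disjoint groups of $4m$ pairs. Apply Lemma 1 to each group, and let $\bar f$ be the average of the resulting functions. By the inequalities of Chebyshev and Markov, with probability at least $1-\gamma/2$,
$$Q\bar f-P\bar f\ge\frac1{6m}\quad\text{and}\quad\operatorname{Var}_P\bar f+\operatorname{Var}_Q\bar f\le\frac8{\gamma m}.$$
Use the witness $f=\kappa\bar f$ with $\kappa=\gamma/192$. Then $\operatorname{osc}f\le1/(4T)$. On the event above, $a\ge4(\operatorname{Var}_Pf+\operatorname{Var}_Qf)$ and $na\ge\kappa/(6c)$. For small $c$, Theorem 2 bounds the conditional Type II error by $\gamma/2$. ∎

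### A.4 Proofs of Propositions 1 and 2

*Proposition 1.* Let $\hat\rho$ be the MMD between the empirical measures of $m=\lfloor cn\rfloor$ pairs. Then $E_{P,Q}|\hat\rho-\mathrm{MMD}(P,Q)|\le\sqrt{2/m}$, and changing one observation changes $\hat\rho$ by at most $2/m$. If $\rho\ge5(\sqrt m+T)/m$, the test $\min(1,\hat\rho/\rho)$ is $T$-stable. Its mean is at most $1/3$ under $(P,P)$ and at least $2/3$ on the class. Theorem 3 applies.

For the lower bound, let $P$ and $Q$ give masses $(\frac12,\frac12)$ and $(\frac12+\delta,\frac12-\delta)$ to $x,x'$. Their MMD is a fixed positive multiple of $\delta$. A valid test has power at most $\alpha+8n\delta/T$ by Theorem 1. Its power is also at most $\alpha+(e^{4n\delta^2}-1)^{1/2}$, by the $\chi^2$ comparison with $(P,P)$. ∎

*Proposition 2.* Take the same pair with $n\delta=(T\sqrt n)^{1/2}$, and let $\rho$ be its MMD. Then $n\rho^2\to\infty$ and $n\delta/T\to0$. Under $E_{P,Q}$, we have $nV_n/(n\rho^2)\to1$ in probability. For both versions of the bootstrap,
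$$E[nB_n]\le4+O(l_n\rho^2)=o(n\rho^2).$$
The bootstrap quantile is at most $1/\alpha$ times the conditional mean of $nB_n$, so the power tends to one. Theorem 1 transfers this to the worst-case size. ∎

### A.5 Proof of Proposition 3

*Upper bound.* Let $\rho=C\rho_*$. The class is empty if $\rho>1$, so assume $\rho\le1$. Then $T\le n/8$ for large $C$.

Let $\Pi$ project onto the frequencies with $|\omega|_\infty\le\lceil(2/\rho)^{1/s}\rceil$. Their number $D$ satisfies $D\asymp\rho^{-d/s}$ and $D=O(n)$. The smoothness condition gives $r:=\|\Pi\Delta\|_2\ge\rho/2$. By the choice of $\rho$,
$$r\ge C'\max\{D^{1/4}n^{-1/2},\ \sqrt D\,T/n\},\tag{3}$$
where $C'$ can be made as large as we wish by increasing $C$.

Let $g=\Pi(\hat Q-\hat P)$, computed from the first half of the data, and let $u=g-\Pi\Delta$. The kernel of $\Pi$ is bounded by $D$ and has squared $L^2$ norm $D$ in each argument. Since $p,q\le2$, the second and fourth moments of sums of independent variables give
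$$E\langle u,\Delta\rangle^2=O(r^2/n),\qquad E\|u\|_4^4=O(D^2/n^2+D^3/n^3)=O(D^2/n^2).$$
The function $u^2$ has at most $2^dD$ frequencies, so $\|u\|_\infty^2\le(2^dD)^{1/2}\|u\|_4^2$. Also $\|\Pi\Delta\|_\infty\le\sqrt D\,r$. By Markov's inequality and (3), with probability at least $1-\gamma/2$,
$$\langle g,\Delta\rangle\ge r^2/2,\qquad\|g\|_2\le r+O(\sqrt{D/n}),\qquad\|g\|_\infty\le2\sqrt D\,r.$$

Use the witness $f=g/\max\{8T\|g\|_\infty,\sqrt n\|g\|_2\}$, with $f=0$ if $g=0$. Then $\operatorname{osc}f\le1/(4T)$ and $\operatorname{Var}_Pf+\operatorname{Var}_Qf\le4/n$. On the event above,
$$na\ge\frac{nr^2/2}{\max\{16T\sqrt D\,r,\ \sqrt n\,r+O(\sqrt D)\}}.$$
By (3) this is as large as we wish, and Theorem 2 applies.

*Lower bound.* Take $p=1$. Fix a smooth function $\zeta$ supported in the open unit cube, with $\int\zeta=0$ and $\|\zeta\|_2=1$. Let $\rho$ be small, and choose $h$ with $1/h$ an integer and $h^s$ of order a large constant times $\rho$. Consider
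$$\Delta_1=\rho h^{-d/2}\zeta(\cdot/h),\qquad\Delta_2=\rho\sum_j\pm\zeta((\cdot-x_j)/h),$$
where the $x_j$ run over the grid of mesh $h$. Both have $L^2$ norm $\rho$. Both have Sobolev norm $O(\rho h^{-s})$, by scaling for integer orders and by interpolation in general. Since $s\ge d/2$, their supremum norms are also $O(\rho h^{-s})$. So $(1,1+\Delta_i)\in\mathcal A_s(\rho)$ for $i=1,2$.

We have $\|\Delta_1\|_1\le\rho h^{d/2}=O(\rho^{1+d/(2s)})$. Theorem 1 therefore rules out detection for $\rho\le c(T/n)^{2s/(2s+d)}$.

For $\Delta_2$ we use Ingster's argument [13]. With independent random signs, the likelihood ratio against $(1,1)$ has second moment
$$E\Big(1+\rho^2h^d\sum_j\pm1\Big)^n\le\exp(n^2\rho^4h^d/2).$$
This is close to one for $\rho\le cn^{-2s/(4s+d)}$. ∎

### A.6 Proof of Theorem 4

*Upper bound.* Take $m=2b$ pairs, with $b=\lfloor cn/2\rfloor$. Let $N_x,N_x'$ count the symbol $x$ in the two halves of the first sample, and let $M_x,M_x'$ do so for the second. Following [8], put
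$$W=\sum_x\big(|N_x-M_x|+|N_x'-M_x'|-|N_x-N_x'|-|M_x-M_x'|\big).$$
Adding an observation changes $W$ by at most 2, and replacing one changes it by at most 4. The Efron–Stein inequality gives $\operatorname{Var}W\le32b$. By symmetry, $E_{P,P}W=0$.

Giving the four half-samples independent Poisson sizes with mean $b$ changes $EW$ by at most $8\sqrt b$. Let $F_t$ be the Poisson distribution function with mean $t$. The mean of the term for $x$ is then $2\sum_j(F_\mu(j)-F_\nu(j))^2$, where $\mu=bP(x)$ and $\nu=bQ(x)$.

Say $\mu\le\nu$. Then $F_\mu(j)-F_\nu(j)=\int_\mu^\nu\Pr(\mathrm{Poi}(t)=j)\,dt$. By Chebyshev's inequality, these differences sum to at least $\frac34(\nu-\mu)$ over the integers $j\in[\mu-2\sqrt\nu,\nu+2\sqrt\nu]$. Applying Cauchy–Schwarz over $j$, and then over $x$, gives
$$E_{P,Q}W+8\sqrt b\ \ge\ \sum_x\frac{(\mu-\nu)^2}{1+4\sqrt{\mu+\nu}+|\mu-\nu|}\ \ge\ \frac{(2b\epsilon)^2}{D+4\sqrt{2bD}+2b\epsilon}.$$
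If $\epsilon\ge C\rho(\sqrt n+T)$ with $C$ large, then $E_{P,Q}W\ge G:=4T+17\sqrt b$. The test $\min(1,W_+/G)$ is $T$-stable. Its mean is at most $1/3$ under $(P,P)$ and at least $2/3$ on the class. Theorem 3 applies.

The lower bound rests on an explicit pair of measures with matching moments.

**Lemma 2.** *Let $L\ge1$ be an integer and let $0<v\le1/4$. There are probability measures $\pi_0,\pi_1$ on $[-v,L^2]$ with the same moments up to order $L$, such that:*

1. *$\pi_1$ gives mass at least $1/4$ to each of $v$ and $-v$;*
2. *$\int|y|\,d\pi_0\le4v^2L$, and $\pi_0=\delta_0$ if $L=1$;*
3. *$|\int g\,d(\pi_1-\pi_0)|\le15v^2\max_{y\in\mathbb C,\,|y|\le L^2}|g(y)|$ for every polynomial $g$.*

*Proof.* Let $p_0,\dots,p_L$ be the Lagrange polynomials for the nodes $0,1,4,\dots,L^2$, and put $a_j=\frac12(p_j(v)+p_j(-v))$. Then $\sum_ja_j=1$. For $j\ge1$,
$$p_j(y)=\frac{c_jy}{j^2}\prod_{1\le i\le L,\,i\ne j}\Big(1-\frac y{i^2}\Big),\qquad|c_j|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$
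The odd part of the product at $y=v$ is at most $\sinh(\pi^2v/6)\le2v$ in absolute value. So $|a_j|\le4v^2/j^2$, which gives $\sum_{j\ge1}|a_j|\le6.6v^2<1/2$ and $a_0>0$. If $L=1$, then $a_1=0$.

The measures $\sum_ja_j^+\delta_{j^2}$ and $\frac12(\delta_v+\delta_{-v})+\sum_ja_j^-\delta_{j^2}$ agree on polynomials of degree at most $L$. Their common mass lies in $[1,2]$. Normalise them to obtain $\pi_0$ and $\pi_1$. Properties 1 and 2 follow.

Before normalisation, the integral in property 3 equals
$$\Big[\tfrac12(g(v)+g(-v))-g(0)\Big]-\sum_{j\ge1}a_j\big(g(j^2)-g(0)\big).$$
By Cauchy's estimate, the bracket is at most $v^2(1-v^2)^{-1}\max|g|$. The sum is at most $13.2v^2\max|g|$. ∎

*Lower bound.* Put $J=n^2\epsilon^2/(D+\sqrt{Dn})$. If $c$ is small, the hypothesis implies $\epsilon\le1/40$ and one of
$$\text{(i) }\ n\epsilon\le c'T,\qquad\text{(ii) }\ J\le c'\sqrt n,\qquad\text{(iii) }\ J\le c'T/\ell^3,$$
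with $c'$ as small as we wish. Case (i) follows from Theorem 1, applied to any pair at distance $\epsilon$.

In case (ii) let $L=1$. In case (iii) let $L=\lceil C_0\ell\rceil$, where the large constant $C_0$ is fixed before $c'$. Set
$$\lambda=\frac{4n}D,\quad\Lambda=\max(1,\lambda),\quad w=\frac\lambda{2\Lambda},\quad h=\frac{\sqrt\Lambda}{L^2},\quad v=\frac{20\epsilon\lambda}h.$$
Then $J\asymp n\epsilon^2\lambda/\sqrt\Lambda$ and $v\asymp JL^2/(n\epsilon)$. In case (ii), $v^2=O(J\sqrt\lambda/n)=O(c')$. In case (iii), $v>1/4$ would give $n\epsilon=O(c'C_0^2T)$, which is case (i) with another small constant. So we may assume $v\le1/4$.

*Two priors.* For $i=0,1$, draw $(\mu_x,\nu_x)$ independently for each symbol $x$. With probability $w$, it equals $(\Lambda,\Lambda)$. Otherwise it equals $(\lambda+hy,\lambda)$ with $y\sim\pi_i$. The totals satisfy $|\mu|\ge2n$ and $|\nu|\ge4n$. Put $P=\mu/|\mu|$ and $Q=\nu/|\nu|$.

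Under prior 0, we use $\mathrm{TV}(P,Q)\le\|\mu-\nu\|_1/|\nu|$ to get
$$E\,\mathrm{TV}(P,Q)\le4hv^2L/\lambda=O(JL^3/n).$$
In case (ii) we even have $P=Q$. By Theorem 1, a valid test has average rejection probability at most $\alpha+O(c'C_0^3)$ under prior 0.

Under prior 1, Chebyshev's inequality shows that two things hold with probability $1-O(1/n+1/D)$. First, $|\nu|\le2D\lambda$. Second, each of the values $y=v$ and $y=-v$ is taken by at least $D/10$ symbols.

If $|\nu|\ge|\mu|$, each symbol with $y=v$ has $P(x)-Q(x)\ge20\epsilon\lambda/|\nu|$. Otherwise, each symbol with $y=-v$ has $Q(x)-P(x)\ge20\epsilon\lambda/|\nu|$. In both cases $\mathrm{TV}(P,Q)\ge\epsilon$.

*The priors cannot be told apart.* Suppose we observe independent Poisson counts with means $\mu_x$ and $\nu_x$. Both totals are at least $n$ except with probability $4/n$. When they are, the counts can be used to simulate $n$ pairs from $P\otimes Q$. So it suffices to compare the laws of the counts.

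Let $m_i$ be the law of the two counts of one symbol under prior $i$. Then $m_0\ge w\,\mathrm{Poi}(\Lambda)^{\otimes2}$. The Poisson mass functions satisfy
$$\sum_j\frac{\mathrm{Poi}_a(j)\,\mathrm{Poi}_b(j)}{\mathrm{Poi}_\Lambda(j)}=e^{(a-\Lambda)(b-\Lambda)/\Lambda}.$$
Expanding the exponential gives
$$\chi^2(m_1\|m_0)\le\frac{e^{(\lambda-\Lambda)^2/\Lambda}}w\sum_{r\ge0}\frac1{r!}\bigg(\int\Big(\frac{\lambda+hy-\Lambda}{\sqrt\Lambda}\Big)^rd(\pi_1-\pi_0)\bigg)^2.$$
The terms with $r\le L$ vanish. Also $|\lambda-\Lambda|\le1$, and $|\lambda+hy-\Lambda|\le2\sqrt\Lambda$ for $|y|\le L^2$. Property 3 of Lemma 2 therefore gives
$$D\,\chi^2(m_1\|m_0)=O\Big(\frac{Dv^4}w\sum_{r>L}\frac{4^r}{r!}\Big)=O\Big(\frac{J^2}n\,L^8\sum_{r>L}\frac{4^r}{r!}\Big).$$
In case (ii) this is $O(c'^2)$. In case (iii), $J^2/n\le e^{2\ell}\le e^{2L/C_0}$, so it is arbitrarily small for large $C_0$.

The $\chi^2$ divergence between the full count vectors is at most $\exp(D\chi^2(m_1\|m_0))-1$, so it is small too. Choose $C_0$ large, then $c'$ small, and let $n$ and $D$ exceed a large constant. Every valid test then has power below $1-\gamma$ at some pair with $\mathrm{TV}(P,Q)\ge\epsilon$. ∎

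## B Further comments

**What remains open.** The factor $\ell^3$ separates the two bounds of Theorem 4 when $T\gg\sqrt n$. We do not claim that either reduction is tight for every class $\mathcal A$. The upper bounds use (τ1) in total variation, and we have not shown that they hold under the weaker Euclidean $\tau$-mixing condition.

**Computation.** Given the witness, the test of Theorem 2 needs $O(n)$ evaluations of it and no resampling. The witness of Proposition 3 is explicit. The general witness of Lemma 1 averages exponentially many values of $\varphi$, so Theorem 3 concerns sample size only. We have not optimised constants or run simulations.
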